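# INFERENCE ON BLOCKWISE CORRELATIONS WITHOUT MEMBERSHIP RECOVERY: THE SHARP PRICE OF UNKNOWN BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymptotic inference for a covariance matrix with blockwise correlation structure has relied on group memberships that are known or recovered without error. We determine what is lost when they are unknown and cannot be recovered. Consider $n$ Gaussian observations on $p$ variables with arbitrary variances. Each block holds at least a fraction $1/L$ of the variables, so that for balanced blocks $L$ is of the order of their number. We construct an estimator that uses neither the memberships nor the block number. Up to relabelling, it reproduces every entry of the known-membership estimator within $O(\log L/\sqrt{n\log p})$, with no separation between the blocks. A matching lower bound holds for $L\ge(\log p)^3$. The known-membership estimator can therefore be reproduced uniformly up to $o_p(n^{-1/2})$ **if and only if** $\log L=o(\sqrt{\log p})$. These results require $\log p=o(n)$ and either $L\le n/4$ or $n$ at least a power of $p$. They yield uniformly valid confidence sets, and a consistent block number estimator at separations where memberships can only be guessed.

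## 1 INTRODUCTION

A covariance matrix has a blockwise correlation structure when its $p$ variables fall into $K$ groups and the correlation of two variables depends only on their groups. The variances are unrestricted. The structure goes back to Elton & Gruber (1973) and is a standard model for large panels of asset returns (Engle & Kelly, 2012; Tsay & Pourahmadi, 2017). With known groups, the natural estimator averages the sample correlations over each pair of groups. This is the two-stage estimator of Archakov & Hansen (2024). Anonymous (n.d.), the starting point of the present work, calls it BCME and proves its asymptotic normality for fixed $K$.

With unknown groups, the established route is to recover them first. Anonymous (n.d.) transfers its limit theorem by supposing that $K$ is given, that the matrix of block correlations is well conditioned, and that clustering makes no error. It leaves divergent $K$ as an open problem. Perreault et al. (2019) and Bunea et al. (2020) study recovery of the partition, and Eisenach et al. (2020) base inference on exact recovery. This route has a hard limit. For three or more blocks, uniform exact recovery requires their covariances to differ by order $\sqrt{\log p/n}$ (Bunea et al., 2020, Theorem 3.1), whereas a block correlation has standard error of order $n^{-1/2}$. Blocks can thus differ by many standard errors and still not be exactly recoverable. This raises a basic question: does inference on block correlations need the memberships at all?

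We treat the memberships as incidental parameters and estimate only their distribution, in the spirit of Kiefer & Wolfowitz (1956). The variables then form a sample of size $p$ from a mixture in dimension $n$. Heinrich & Kahn (2018), Wu & Yang (2020) and Doss et al. (2023) obtain optimal rates for Gaussian location mixtures with a bounded number of components. Regev & Vijayaraghavan (2017) and Qiao et al. (2022) treat many separated components, and Gassiat & Naulet (2026) estimate their number. Those results do not apply directly. Here the dimension can far exceed the sample size, and the components can be both numerous and unseparated. Moreover, every observation has its own unknown scale, so the mixture is not a location mixture.

We show that the price of unknown memberships is of order $\log L/\sqrt{n\log p}$, where $1/L$ bounds the block proportions from below. The price is below the sampling error $n^{-1/2}$ for as many as $\exp\{o(\sqrt{\log p})\}$ blocks, however close they are, and this range cannot be enlarged. The same quantity is a sufficient separation for determining $K$. It is smaller than the separation needed for exact recovery by a factor $\log p/\log L$.

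Section 2 gives the estimator, the matching bounds and their consequences for inference. Section 3 treats the block number, and Section 4 states the limitations. The proofs are in the Appendix.

## 2 BLOCKWISE CORRELATION ESTIMATION WITH UNKNOWN MEMBERSHIPS

### 2.1 Basic notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm of a function, and $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density.

Let $y_1,\dots,y_n\in\mathbb R^p$ have mean zero and covariance matrix $\Lambda R\Lambda$, where $\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$ and $R$ is a correlation matrix. The variables are partitioned into $\mathbb S_1,\dots,\mathbb S_K$, with sizes $p_k$ and proportions $\pi_k=p_k/p$. For distinct $i\in\mathbb S_k$ and $j\in\mathbb S_l$ we have $R_{ij}=\rho_{kl}$. Put $\Delta=(\rho_{kl})\in\mathbb R^{K\times K}$.

Let $Y_j\in\mathbb R^n$ collect the observations on variable $j$, and let $u_j=Y_j/\|Y_j\|$. The sample correlations are $r_{ij}=\langle u_i,u_j\rangle$. The *oracle estimator* $\tilde\Delta=(\tilde\rho_{kl})$ is the BCME computed with the true memberships:

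$$\tilde\rho_{kl}=\text{average of } r_{ij} \text{ over } i\in\mathbb S_k,\ j\in\mathbb S_l,\ i\ne j.$$

Labels are arbitrary, and one block cannot be distinguished from two nearly identical blocks. We therefore compare block matrices as follows. A *correspondence* between $\Delta'=(\rho'_{qq'})$ and $\Delta$, possibly of different orders, is a set $\mathcal C$ of index pairs $(q,k)$ in which every $q$ and every $k$ appears. Its *distortion* is

$$\max\{|\rho'_{qq'}-\rho_{kl}|:(q,k),(q',l)\in\mathcal C\}.$$

Let $\mathrm{dist}(\Delta',\Delta)$ be the smallest distortion. Up to a factor of two, this is the network distance of Chowdhury & Mémoli (2023), and it satisfies the triangle inequality. Summaries such as the largest within-block correlation or the smallest correlation are 1-Lipschitz for it.

If the two matrices come with proportions $\pi'$ and $\pi$, we say that $\mathcal C$ *carries mass* $1-\eta$ when some coupling of $\pi'$ and $\pi$ gives it probability at least $1-\eta$.

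### 2.2 The estimator

For Gaussian data with $\Delta$ positive semi-definite, we may write

$$Y_j=\sigma_j\big(f_k+\sqrt{1-\rho_{kk}}\,g_j\big),\qquad j\in\mathbb S_k.$$

The $n$ rows of $f=(f_1,\dots,f_K)$ are independent $\mathcal N(0,\Delta)$ vectors. The $g_j$ are $\mathcal N(0,I_n)$, independent of each other and of $f$. Define

$$\theta_k=\frac{f_k}{\sqrt{1-\rho_{kk}}},\qquad m(\theta)=\frac{\theta}{\sqrt{\|\theta\|^2+n}},\qquad m_k=m(\theta_k),\qquad \Gamma_{kl}=\langle m_k,m_l\rangle .$$

Given $f$, the vector $u_j=(\theta_k+g_j)/\|\theta_k+g_j\|$ has the *projected normal* law with centre $\theta_k$. The oracle is very close to $\Gamma$ (Lemma 2), so our aim is to estimate $\Gamma$.

The inputs are the numbers $L$, $\bar\rho$ and $a$ of Section 2.3. Put $B=4/(1-\bar\rho)$ and $a_0=\min\{a,1/(1024B)\}$.

We use one standard subroutine. Given a sample, a family of densities indexed by a centre, and a finite grid $\mathcal G$ of centres, FIT returns a mixing distribution with weights $\hat\pi_q$. It applies the minimum distance rule (Devroye & Lugosi, 2001, Chapter 6) to all distributions on $\mathcal G$ whose nonzero masses are multiples of $1/p$ and at least $1/L$. To *draw* a column means to select $u_j$ with $j$ uniform, with replacement.

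**Case I: $L\le p^{a_0/2000}$ and $n<p^{a_0}$.** Draw $J=\lfloor p^{1/3}\rfloor$ columns. Apply FIT with projected normal components and $\mathcal G=\{\theta\in p^{-1}\mathbb Z^n:\|\theta\|^2\le Bn\}$. From the fitted centres set $\hat\rho_{qq'}=\langle m(\hat\theta_q),m(\hat\theta_{q'})\rangle$.

**Case II: $L\le p^{a_0/2000}$ and $n\ge p^{a_0}$.** The centres may now be impossible to estimate accurately, but we need only their inner products. Let $M=\lfloor p^{a_0/16}\rfloor$, $d=2M$ and $J=M^2$.

1. Draw two sets $\mathbb A,\mathbb B$ of $M$ *anchor* columns each. Let $O\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains all anchors. For $z\in\mathbb R^n$, let $w(z)$ minimize $\max_{u\in\mathbb B}|\langle w-z,u\rangle|$ over $w$ in the convex hull of $\mathbb A$. Put $H(z,z')=\langle w(z),z'\rangle$. This is a linear programming variant of the Nyström method (Williams & Seeger, 2001).

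2. Draw $2J$ further columns. For each such $u$, let $\check\rho$ be $H(u,u)$ truncated to $[0,1]$. With $\kappa(\rho)=\sqrt{(1-\rho)(3-\rho)/2}$, form
$$x=2^{-1/2}\big\{(\sqrt n+\kappa(\check\rho)\zeta_0)\,O^\top u+\sqrt{\check\rho}\,\zeta+\zeta'\big\}.\tag{1}$$
Here $\zeta_0\sim\mathcal N(0,1)$ and $\zeta,\zeta'\sim\mathcal N(0,I_d)$ are fresh independent variables. They give all blocks nearly the same isotropic noise.

3. Let $\mathcal G$ consist of the points of $p^{-1}\mathbb Z^d$ within distance $M$ of one of the first $J$ vectors $x$. Apply FIT to the other $J$ vectors, with $\mathcal N(\mu,I_d)$ components. From the fitted centres set $\hat m_q=\sqrt{2/n}\,O\hat\mu_q$ and $\hat\rho_{qq'}=\{H(\hat m_q,\hat m_{q'})+H(\hat m_{q'},\hat m_q)\}/2$.

**Case III: $L>p^{a_0/2000}$.** Treat each variable as a block, with $\hat\pi_j=1/p$. Set $\hat\rho_{ij}=r_{ij}$ for $i\ne j$. Set $\hat\rho_{jj}=r_{jj'}$, where $j'\ne j$ minimizes $\max_{i\ne j,j'}|r_{ji}-r_{j'i}|$.

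In every case, we finally project $(\hat\rho_{qq'})$ in the maximum norm onto the positive semi-definite matrices with diagonal entries at most one. The result is $\hat\Delta$, and we keep the notation $\hat\rho_{qq'}$ for its entries.

### 2.3 Asymptotic analysis

Limits are taken as $p\to\infty$, with $n$ and $L$ depending on $p$. We use three conditions.

**(C1)** The $y_i$ are independent and Gaussian, all $\sigma_j>0$, $\Delta$ is positive semi-definite, and $\max_k\rho_{kk}\le\bar\rho$ for a fixed $\bar\rho\in(0,1)$.

**(C2)** $\min_k\pi_k\ge1/L$ for a known integer $2\le L\le p/2$.

**(C3)** $\log p=o(n)$, and $n\ge\min\{4L,p^a\}$ for a fixed $a>0$.

Condition (C1) allows $\Delta$ to be singular and to have arbitrarily close or equal rows. Condition (C2) implies $K\le L$, but $K$ itself is unknown. Condition (C3) allows $p$ to be nearly exponential in $n$ or arbitrarily smaller than $n$. It also allows $K/n\to\infty$ when $n\ge p^a$.

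Let $\mathcal P$ be the set of all partitions and parameters satisfying (C1) and (C2). Constants $c,C,C_1,\dots$ depend only on $\bar\rho$ and $a$. Define

$$\varepsilon=\frac{\log L}{\sqrt{n\log p}}.$$

**Theorem 1.** *Under Conditions (C1)–(C3), the following holds with probability tending to one, uniformly over $\mathcal P$. There is a correspondence between $\hat\Delta$ and $\tilde\Delta$ that has distortion at most $C_1\varepsilon$ and carries mass $1-L^{-2}$. The same correspondence has distortion at most $C_1\varepsilon$ between $\hat\Delta$ and $\Gamma$.*

Thus every oracle entry is reproduced, and no spurious block is created. Condition (C2) remains true when $L$ is increased, so the unmatched mass can be made to vanish even for fixed $K$. The next result shows that the rate is optimal.

**Theorem 2.** *Suppose that $\log p=o(n)$ and $(\log p)^3\le L\le p/2$. Then, for some $c>0$,*

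$$\liminf_{p\to\infty}\ \inf_{\check\Delta}\ \sup_{\mathcal P}\ P\{\mathrm{dist}(\check\Delta,\tilde\Delta)\ge c\varepsilon\}\ge\frac12,$$

*where $\check\Delta$ ranges over all possibly randomized estimators based on $y_1,\dots,y_n$. The same holds with $\Delta$ in place of $\tilde\Delta$. Both statements hold on a subclass of $\mathcal P$ over which $\max_{k,l}|\tilde\rho_{kl}-\rho_{kl}|=O_p(n^{-1/2})$ uniformly.*

**Corollary 1.** *Under Conditions (C1)–(C3), an estimator with $\sqrt n\,\mathrm{dist}(\check\Delta,\tilde\Delta)\to0$ in probability, uniformly over $\mathcal P$, exists if and only if*

$$\log L=o(\sqrt{\log p}).$$

Below the threshold, every root-$n$ limit theorem for a dist-Lipschitz function of the oracle holds unchanged for $\hat\Delta$. When $\log L/\sqrt{\log p}\to\infty$, there is a class on which the oracle is root-$n$ consistent and no estimator without the memberships is.

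For bounded $L$ the inference is explicit. Let $W$ be the centred symmetric Gaussian matrix with $\mathrm{Cov}(W_{kl},W_{k'l'})=\rho_{kk'}\rho_{ll'}+\rho_{kl'}\rho_{lk'}$, and put

$$G_{kl}(\Delta)=W_{kl}-\rho_{kl}(W_{kk}+W_{ll})/2 .$$

Let $c_\alpha(\Delta)$ be the $(1-\alpha)$-quantile of $\max_{k,l}|G_{kl}(\Delta)|$.

**Corollary 2.** *Let $L$ be fixed and $\log p=o(n)$.*

*(i) Along any sequence in $\mathcal P$ with $K$ constant and $\Delta\to\Delta_0$, choose $q(k)$ paired with $k$ by the correspondence of Theorem 1. Then $\sqrt n(\hat\rho_{q(k)q(l)}-\rho_{kl})_{k,l}\xrightarrow{d}G(\Delta_0)$.*

*(ii) For every $\alpha\in(0,1)$ and $\iota>0$,*

$$\liminf_{p\to\infty}\ \inf_{\mathcal P}\ P\{\sqrt n\,\mathrm{dist}(\hat\Delta,\Delta)\le c_\alpha(\hat\Delta)+\iota\}\ge1-\alpha .$$

For Gaussian data, part (i) is the limit in Corollary 1 of Anonymous (n.d.). It is obtained here without knowledge of $K$, an eigenvalue condition, or exact recovery.

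**Remark 1.** The BCME itself attains the rate on a suitably chosen partition. Among partitions satisfying (C2), choose one whose block averages are closest to $\hat\Delta$ in dist. The true partition is a candidate, so these averages are within $2C_1\varepsilon$ of the oracle with probability tending to one. The chosen partition need not resemble the true one.

## 3 BLOCK NUMBER DETERMINATION WITHOUT GROUP MEMBERSHIP RECOVERY

Counting the blocks requires that they differ. We measure this as in Bunea et al. (2020).

**(C4)** For all $k\ne l$, $\delta_{kl}:=\max_h|\rho_{kh}-\rho_{lh}|\ge C_2\varepsilon$, where $C_2$ is a sufficiently large constant.

Link two indices $q,q'$ of $\hat\Delta$ when $\max_r|\hat\rho_{qr}-\hat\rho_{q'r}|\le2C_1\varepsilon$. Let $\hat K$ be the number of connected components. Let $\hat\Delta^*$ be the principal submatrix of $\hat\Delta$ that retains one index from each component.

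**Theorem 3.** *Under Conditions (C1)–(C4), uniformly and with probability tending to one, $\hat K=K$ and, after a permutation of the labels, $\max_{k,l}|\hat\rho^*_{kl}-\tilde\rho_{kl}|\le C_1\varepsilon$.*

**Remark 2.** Theorem 3 applies where the data carry asymptotically no information on an individual membership. Take $Y_j=(\beta_0+x_j/\sqrt n)f+g_j$, with a single $f\sim\mathcal N(0,I_n)$ and a small fixed $\beta_0>0$. Let the $x_j$ be independent and uniform on $\{0,s\}$, where $s=C/\sqrt{\log p}$. For large $C$, Conditions (C1), (C2) and (C4) hold with $L=3$, with probability tending to one. Both blocks are therefore detected and estimated as by the oracle.

Given $f$, however, the two possible laws of $Y_1$ are within total variation distance $s\|f\|/\sqrt n\to0$. No procedure can decide whether variables 1 and 2 share a block with success probability above $1/2+o(1)$.

## 4 CONCLUSION AND REMARKS

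Unknown memberships cost $\log L/\sqrt{n\log p}$ in the estimation of block correlations. They are irrelevant at the root-$n$ scale exactly when $\log L=o(\sqrt{\log p})$.

The results have four limitations. First, the idiosyncratic errors are Gaussian. The factors matter less: the proof of Theorem 1 uses nothing about them in Case II, and only $\|\theta_k\|^2\le Bn$ in Case I. Second, the estimator is a theoretical benchmark. FIT is an exhaustive search, the exponents are not optimized, and we report no numerical study. Third, the upper bound leaves open the corner where $n<4L$ and $n=p^{o(1)}$. Fourth, the rate is not claimed to be sharp for $L<(\log p)^3$, which does not affect Corollary 1.

## REFERENCES

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Inferences on covariance matrix with block-wise correlation structure. Manuscript under double-blind review, n.d.

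I. Archakov and P. R. Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics*, 106, 2024.

F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics*, 48, 2020.

S. Chowdhury and F. Mémoli. Distances and isomorphism between networks: stability and convergence of network invariants. *Journal of Applied and Computational Topology*, 7, 2023.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023.

C. Eisenach, F. Bunea, Y. Ning, and C. Dinicu. High-dimensional inference for cluster-based graphical models. *Journal of Machine Learning Research*, 21, 2020.

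E. J. Elton and M. J. Gruber. Estimating the dependence structure of share prices: implications for portfolio selection. *Journal of Finance*, 28, 1973.

R. Engle and B. Kelly. Dynamic equicorrelation. *Journal of Business & Economic Statistics*, 30, 2012.

É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 1956.

S. Perreault, T. Duchesne, and J. G. Nešlehová. Detection of block-exchangeable structure in large-scale correlation matrices. *Journal of Multivariate Analysis*, 169, 2019.

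M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer. A Fourier approach to mixture learning. *NeurIPS*, 2022.

O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

R. S. Tsay and M. Pourahmadi. Modelling structured correlation matrices. *Biometrika*, 104, 2017.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*, 13, 2001.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

# APPENDIX

## A FOUR TECHNICAL LEMMAS

In the first two lemmas, expectations are conditional on $f$.

**Lemma 1.** *Let $j\in\mathbb S_k$, and let $O$ be a fixed $n\times d$ matrix with orthonormal columns, $1\le d\le n/4$. Put $\gamma=1-\Gamma_{kk}$ and $b=O^\top m_k$.*

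*(i) $\mathbb E\|O^\top(u_j-m_k)\|^4\le Cd^2/n^2$ and $\|\mathbb Eu_j-m_k\|\le C/n$.*

*(ii) One can couple $u_j$ with $Z\sim\mathcal N\big(0,\gamma I_d-\gamma(1+\gamma/2)bb^\top\big)$ so that $\mathbb E\|\sqrt n\,O^\top(u_j-m_k)-Z\|\le C\sqrt{d/n}$.*

*Proof.* Drop the subscripts. We have $u=v/\|v\|$ with $v=m+\sqrt{\gamma/n}\,g$. Put $z=\|v\|-1$ and

$$\xi=\|v\|^2-1=2\sqrt{\gamma/n}\,\langle m,g\rangle+\gamma(\|g\|^2/n-1).$$

Then $|z|\le|\xi|$, $z=(\xi-z^2)/2$, $\mathbb E\xi=0$ and $\mathbb E\xi^4\le C/n^2$. Since $u=v-zu$,

$$u-m=\sqrt{\gamma/n}\,g-zu=\big\{\sqrt{\gamma/n}\,g-\xi m/2\big\}+\big\{z^2m/2-z(u-m)\big\}.$$

The first equality gives the fourth moment bound. By Cauchy–Schwarz, $O^\top$ applied to the last bracket has expected norm at most $C\sqrt d/n$. The first bracket has mean zero, so taking $d=1$ with an arbitrary direction completes (i).

The first bracket times $\sqrt n$ equals

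$$\sqrt\gamma\,(I-mm^\top)g-\gamma hm/\sqrt2,\qquad h=(\|g\|^2-n)/\sqrt{2n}.$$

Let $V$ be the span of $m$ and the columns of $O$. Removing from $h$ the centred contribution of the projection of $g$ on $V$ changes it by at most $\sqrt{(d+1)/n}$ in mean absolute value. What remains is independent of that projection.

A standardized sum of $N$ i.i.d. variables is within Wasserstein distance $C/\sqrt N$ of $\mathcal N(0,1)$, where $C$ is the standardized third absolute moment (Goldstein, 2010). Hence $h$ can be replaced, at expected cost $C\sqrt{d/n}$, by a standard normal variable independent of the projection. Applying $O^\top$ gives a Gaussian vector with covariance

$$\gamma\{I_d-(1+\gamma)bb^\top\}+\gamma^2bb^\top/2,$$

as claimed. ∎

**Lemma 2.** *Under (C1) and (C2), $\mathbb E\max_{k,l}|\tilde\rho_{kl}-\Gamma_{kl}|^2\le C\{L^3/(np)+n^{-2}\}$. In particular, the maximum is $o_p(\varepsilon)$ and $o_p(n^{-1/2})$ when $L\le p^{1/4}$ and $\log p=o(n)$.*

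*Proof.* For distinct $i\in\mathbb S_k$ and $j\in\mathbb S_l$,

$$r_{ij}-\Gamma_{kl}=\langle u_i-m_k,u_j\rangle+\langle m_k,u_j-m_l\rangle .$$

By independence and Lemma 1(i), this has mean $O(1/n)$ and variance $O(1/n)$. Terms without a common index are independent, so $\mathrm{Var}(\tilde\rho_{kl})\le CL/(np)$. Sum the variances over at most $L^2$ pairs and add the largest squared bias. ∎

The next lemma is the deconvolution tool. Gaussian kernel sums also underlie the method of Qiao et al. (2022), which needs separated centres and has a cost exponential in the dimension. We avoid that cost by a rank argument of the kind described by Alon (2009). Doss et al. (2023) exploit low rank through moment tensors.

**Lemma 3.** *Let $P$ and $Q$ be probability measures on $\mathbb R^d$ with at most $L\ge2$ atoms each. Suppose that $\|(P-Q)*\varphi_1\|_1\le t$, where $0<t\le L^{-26}$. Then some coupling $(\theta,\theta')$ of $P$ and $Q$ satisfies*

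$$\Pr\Big\{\|\theta-\theta'\|>\frac{25\log L}{\sqrt{\log(1/t)}}\Big\}\le L^{-2}.$$

*Proof.* Write $\nu=P-Q=\sum_{i=1}^Nc_i\delta_{\mu_i}$, with $N=2L$ and $\sum_i|c_i|\le2$. Define

$$F_x(s)=\sum_ic_i\,e^{-s\|\mu_i-x\|^2/2}.$$

**Step I: a bound for $0<s\le1$.** Let

$$h(v)=\sum_ic_i\,e^{-s\|\mu_i-x\|^2/2}e^{s\langle v,\mu_i-x\rangle}=\frac{(\nu*\varphi_{1/\sqrt s})(x+v)}{\varphi_{1/\sqrt s}(v)} .$$

Convolution contracts the $L^1$ norm, so $\mathbb E|h(V)|\le t$ for $V\sim\mathcal N(0,I/s)$.

Take independent $V_0,\dots,V_N\sim\mathcal N(0,I/(2s))$. The matrix $(h(V_i-V_j))_{i,j}$ has order $N+1$ and rank at most $N$. It is singular, so it is not strictly diagonally dominant. Hence $|h(0)|\le\sum_{i\ne j}|h(V_i-V_j)|$. Taking expectations gives

$$|F_x(s)|\le N(N+1)t\le2N^2t\le2\sqrt t .$$

**Step II: a bound for $s>1$.** The function $w\mapsto F_x(\sqrt{1+w^2})$ is analytic and bounded by 2 on $\mathrm{Re}\,w>0$. Its boundary values on the segment $(-\mathrm i,\mathrm i)$ have modulus at most $2\sqrt t$. Seen from $w=\sqrt{s^2-1}$, this segment has harmonic measure $(2/\pi)\arcsin(1/s)\ge2/(\pi s)$. The two-constants theorem therefore yields

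$$|F_x(s)|\le2t^{1/(\pi s)} .$$

**Step III: return to $L^1$.** For $\sigma^2<1/2$, put $\psi_i=\sqrt{\varphi_\sigma(\cdot-\mu_i)}$. Consider the operator $T=\sum_ic_i\psi_i\otimes\psi_i$ on $L^2(\mathbb R^d)$, which has rank at most $N$. If $S$ is multiplication by the sign of $\nu*\varphi_\sigma$, then

$$\|\nu*\varphi_\sigma\|_1=\mathrm{tr}(TS)\le\sqrt N\,\|T\|_{HS}.$$

Since $\langle\psi_i,\psi_j\rangle^2=e^{-\|\mu_i-\mu_j\|^2/(4\sigma^2)}$, Step II gives

$$\|T\|_{HS}^2=\sum_jc_jF_{\mu_j}\big(1/(2\sigma^2)\big)\le4t^{2\sigma^2/\pi}.$$

Choose $\sigma^2=4\pi\log L/\log(1/t)$, which is less than $1/2$. The total variation distance between $P*\varphi_\sigma$ and $Q*\varphi_\sigma$ is then at most $\sqrt{2L}\,L^{-4}\le L^{-2}/2$.

**Step IV: the coupling.** Couple $(\theta,g)\sim P\otimes\mathcal N(0,I)$ with $(\theta',g')\sim Q\otimes\mathcal N(0,I)$ so that $\theta+\sigma g=\theta'+\sigma g'$ with probability at least $1-L^{-2}/2$. On this event, either $\theta=\theta'$ or $\|\theta-\theta'\|=\sigma\langle g'-g,e\rangle$ for one of at most $L^2$ fixed unit vectors $e$. With probability at least $1-2L^{-4}$, all the variables $\langle g',e\rangle$ and $-\langle g,e\rangle$ are at most $\sqrt{12\log L}$. Finally, $2L^{-4}\le L^{-2}/2$ and $2\sqrt{48\pi}<25$. ∎

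The last lemma shows that discarding the length of each column, as the unknown variances force us to do, loses only a power of the distance.

**Lemma 4.** *Let $P$ and $Q$ have at most $L\le n/4$ atoms each, all in $\{\theta\in\mathbb R^n:\|\theta\|^2\le Bn\}$. Suppose that their projected normal mixtures are within $L^1$ distance $t$, where $1\le\log(1/t)\le n$. Then*

$$\|(P-Q)*\varphi_1\|_1\le Cn^2t^{1/(32B)} .$$

*Proof.* Choose a subspace $V$ of dimension $d=2L$ containing all atoms, and identify it with $\mathbb R^d$. It suffices to bound $\|h\|_1$ for $h=(P-Q)*\varphi_1$ on $V$. For unit vectors $v\in V$ and $\omega\in\mathbb R$, define

$$\Phi(\omega,v)=\int_0^\infty r^{\mathrm i\omega+d-1}h(rv)\,dr,\qquad A(\omega)=\int_{S^{d-1}}|\Phi(\omega,v)|\,dv .$$

**Step I: low frequencies.** Let $u$ be projected normal with centre $\theta\in V$. Its projection on $V$, divided by the length of its projection on $V^\perp$, equals $X/\chi$. Here $X\sim\mathcal N(\theta,I_d)$, and $\chi^2$ is an independent chi-squared variable with $n'=n-d\ge n/2$ degrees of freedom.

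Test the two laws of $X/\chi$ against the functions $x\mapsto\|x\|^{\mathrm i\omega}\beta(x/\|x\|)$, with $\beta$ complex and $|\beta|\le1$. This gives $A(\omega)\,|\mathbb E\chi^{-\mathrm i\omega}|\le t$. By the product formula for the gamma function,

$$|\mathbb E\chi^{-\mathrm i\omega}|=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(n'+2j)^2}\Big)^{-1/2}\ge e^{-\omega^2/n}.$$

Thus $A(\omega)\le te^{\omega^2/n}$.

**Step II: high frequencies.** The function $r\mapsto h(rv)$ is entire and has Gaussian decay in the sector $|\arg r|\le1/2$. For $|\alpha|\le1/2$, the analytic extension of $\varphi_1$ satisfies

$$\int_{\mathbb R^d}|\varphi_1(e^{\mathrm i\alpha}x-\theta)|\,dx=(\cos2\alpha)^{-d/2}\exp\Big(\frac{\|\theta\|^2\sin^2\alpha}{2\cos2\alpha}\Big)\le e^{4Bn\alpha^2}.$$

Rotate the contour in $\Phi$ by the angle $\alpha\,\mathrm{sign}(\omega)$. For $0<\alpha\le1/2$ this gives

$$A(\omega)\le2e^{-\alpha|\omega|+4Bn\alpha^2}.$$

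**Step III: inversion.** Put $\Omega=\sqrt{n\log(1/t)/2}$ and $\alpha=\Omega/(8Bn)\le1/2$. Use Step I for $|\omega|\le\Omega$ and Step II elsewhere:

$$\int A(\omega)\,d\omega\le2\Omega\sqrt t+\frac4\alpha\,t^{1/(32B)}\le Cn\,t^{1/(32B)} .$$

By Fourier inversion in $\log r$, the same bound holds for $r^d\int|h(rv)|\,dv$ at every $r>0$. Integrate it against $dr/r$ over $t\le r\le\sqrt{2Bn/t}$, a range of logarithmic length at most $Cn$. Outside this range each Gaussian mixture has mass at most $2t$, by the bound on a normal density and Markov's inequality. ∎

## B PROOF OF THEOREM 1

It suffices to treat the estimate before its final projection. Indeed, suppose it has a correspondence with $\Gamma$ of distortion $\eta$. Choose a partner $k(q)$ for each $q$. The matrix $(\Gamma_{k(q)k(q')})$ is positive semi-definite, has diagonal entries at most one, and is within $\eta$ of the estimate. The projection therefore increases the distortion to at most $2\eta$.

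Cases I and II share three observations. First, by Lemma 2 we need only compare $\hat\Delta$ with $\Gamma$.

Second, $o(\sqrt p)$ columns are drawn, so with probability tending to one no index is repeated. Replacing repeats by fresh copies, we may assume that, given $f$, the drawn columns are i.i.d. from the mixture with weights $\pi_k$.

Third, the minimum distance rule among $N$ densities has $L^1$ error at most three times the best approximation error, plus four times the largest deviation of the empirical measure over at most $N^2$ fixed sets (Devroye & Lugosi, 2001, Theorem 6.3). In FIT we have $N\le(1+p|\mathcal G|)^L$. By Hoeffding's inequality, with probability tending to one its $L^1$ error is at most

$$3\,(\text{best approximation error})+C\sqrt{L\log(p|\mathcal G|)/J}.\tag{2}$$

### Case I

Condition (C3) gives $L\le n/4$. A chi-squared tail bound gives $\max_k\|\theta_k\|^2\le Bn$ with probability at least $1-Le^{-n/2}\to1$. Condition on such an $f$.

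Rounding the coordinates of each $\theta_k$ toward zero shows that the approximation error in (2) is at most $\sqrt n/p$. Also $\log|\mathcal G|\le Cn\log p$. Since $n<p^{a_0}$, the error (2) is at most $p^{-1/8}$ for large $p$.

Let $P=\sum_k\pi_k\delta_{\theta_k}$ and let $Q$ be the fitted distribution. Lemma 4 applies because $\log p=o(n)$. It gives

$$\|(P-Q)*\varphi_1\|_1\le Cp^{2a_0-1/(256B)}\le p^{-a_0}\le L^{-26}.$$

By Lemma 3, the set

$$\mathcal C=\big\{(q,k):\|\hat\theta_q-\theta_k\|\le25\log L/\sqrt{a_0\log p}\big\}$$

carries mass $1-L^{-2}$. If several blocks have the same centre, their mass is divided proportionally. Every $\hat\pi_q$ and $\pi_k$ is at least $1/L>L^{-2}$, so $\mathcal C$ is a correspondence.

The map $m$ takes values in the unit ball and is $n^{-1/2}$-Lipschitz. The distortion of $\mathcal C$ is therefore at most $C\varepsilon$.

### Case II

Condition on an arbitrary $f$.

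**Step I: the anchors reconstruct inner products.** With probability at least $1-2Le^{-M/(8L)}$, every block has at least $M/(2L)$ anchors in each of $\mathbb A$ and $\mathbb B$. Condition on such labels. Let $\bar u_k^{\mathbb A}$ and $\bar u_k^{\mathbb B}$ be the averages of the anchors from block $k$.

Suppose that $\|z\|\le1$ and $z$ is independent of $\mathbb A$. By Lemma 1(i),

$$\mathbb E\langle\bar u_k^{\mathbb A}-m_k,z\rangle^4\le C\{L/(nM)\}^2,$$

and the same holds for $\mathbb B$. Put $\eta=n^{-1/2}M^{-1/8}$, which is $o(\varepsilon)$. By Markov's inequality and a union bound over at most $3LM$ terms, with probability at least $1-CL^3M^{-1/2}\to1$ we have, for all $k,l$,

$$\max_{u\in\mathbb B}|\langle\bar u_k^{\mathbb A}-m_k,u\rangle|\le\eta,\qquad\max_{u\in\mathbb A}|\langle\bar u_l^{\mathbb B}-m_l,u\rangle|\le\eta,\qquad|\langle\bar u_l^{\mathbb B}-m_l,m_k\rangle|\le\eta .$$

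Fix such anchors, and let $w=w(z)$. Since $\bar u_k^{\mathbb A}$ is a candidate for $w$,

$$\max_{u\in\mathbb B}|\langle w-m_k,u\rangle|\le\eta+2\|O^\top(z-m_k)\| .$$

Now decompose

$$H(z,z')-\Gamma_{kl}=\langle w,z'-m_l\rangle+\langle w,m_l-\bar u_l^{\mathbb B}\rangle+\langle w-m_k,\bar u_l^{\mathbb B}\rangle+\langle m_k,\bar u_l^{\mathbb B}-m_l\rangle .$$

The vectors $w$ and $\bar u_l^{\mathbb B}$ are convex combinations of $\mathbb A$ and $\mathbb B$, respectively. Hence, for all $z,z',k,l$,

$$|H(z,z')-\Gamma_{kl}|\le2\|O^\top(z-m_k)\|+\|O^\top(z'-m_l)\|+3\eta .\tag{3}$$

**Step II: the vectors (1) are nearly Gaussian.** Let $u$ be a further column from block $k$. By (3) and Lemma 1(i), $\mathbb E|\check\rho-\Gamma_{kk}|\le C\sqrt{d/n}$. With $b$, $\gamma$ and $Z$ from Lemma 1, define

$$x^*=2^{-1/2}\big\{\sqrt n\,b+Z+\kappa(\Gamma_{kk})\zeta_0b+\sqrt{\Gamma_{kk}}\,\zeta+\zeta'\big\}.$$

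Since $\kappa(\Gamma_{kk})^2=\gamma(1+\gamma/2)$ and $\Gamma_{kk}=1-\gamma$, the law of $x^*$ is exactly $\mathcal N(\mu_k,I_d)$, where $\mu_k=\sqrt{n/2}\,O^\top m_k$.

Both $\kappa$ and the square root are bounded and $1/2$-Hölder on $[0,1]$. Lemma 1 therefore gives

$$\mathbb E\|x-x^*\|\le C\sqrt{d/n}+C\sqrt d\,(d/n)^{1/4}\le Cdn^{-1/4}.$$

The vectors $x$ and $x^*$ share the independent summand $\zeta'/\sqrt2$. Conditioning on everything else shows that their laws are within total variation distance $C\,\mathbb E\|x-x^*\|$. Over all $2J$ vectors the distance is at most $CJdn^{-1/4}\le C/M\to0$. We may thus treat them as i.i.d. from $\sum_k\pi_k\mathcal N(\mu_k,I_d)$.

**Step III: deconvolution.** With probability tending to one, each $\mu_k$ lies within $M/2$ of one of the first $J$ vectors. It is then within $\sqrt d/p$ of $\mathcal G$. Also $\log|\mathcal G|\le Cd\log p$. Conditionally on the first $J$ vectors, the error (2) is at most

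$$C\sqrt{L\log p/M}\le M^{-1/4}\le L^{-26}$$

for large $p$. As in Case I, Lemma 3 gives a correspondence carrying mass $1-L^{-2}$ on which $\|\hat\mu_q-\mu_k\|\le C\log L/\sqrt{\log p}$. Equivalently, $\|O^\top(\hat m_q-m_k)\|\le C\varepsilon$. By (3), its distortion is at most $C\varepsilon$.

### Case III

Here $\sqrt{\log p/n}\le C\varepsilon$. For $n$ independent copies of a centred Gaussian pair $(X,X')$ and $0<\tau\le1$, Bernstein's inequality gives

$$P\Big\{\Big|\frac1n\sum_iX_iX_i'-\mathbb EXX'\Big|>\tau\sqrt{\mathrm{Var}X\,\mathrm{Var}X'}\Big\}\le2e^{-cn\tau^2}.\tag{4}$$

Moreover, with $E_{kl}=\langle f_k,f_l\rangle/n-\rho_{kl}$,

$$\Gamma_{kl}=\frac{\rho_{kl}+E_{kl}}{\sqrt{(1+E_{kk})(1+E_{ll})}} .\tag{5}$$

Hence, with probability tending to one, all $|r_{ij}-R_{ij}|$ and $|\Gamma_{kl}-\rho_{kl}|$ are at most $\eta=C\sqrt{\log p/n}$. By averaging, so are all $|\tilde\rho_{kl}-\rho_{kl}|$.

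It remains to check the diagonal entries. Let $j\in\mathbb S_k$. Another member of $\mathbb S_k$ is a candidate for $j'$, so $|R_{ji}-R_{j'i}|\le4\eta$ for all $i\ne j,j'$. If $j'\in\mathbb S_k$, then $R_{jj'}=\rho_{kk}$. Otherwise, taking $i\in\mathbb S_k\setminus\{j\}$ gives $|\rho_{kk}-R_{jj'}|\le4\eta$. In both cases $|\hat\rho_{jj}-\rho_{kk}|\le5\eta$.

The correspondence $\{(j,k):j\in\mathbb S_k\}$ carries all the mass and has the required distortion. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

We may assume $L\le p^{1/4}$. Replacing a larger $L$ by $\lfloor p^{1/4}\rfloor$ shrinks $\mathcal P$ and changes $\varepsilon$ by a bounded factor. We use Chebyshev moment matching, in the manner of Wu & Yang (2019), to hide one block in a gap between the others.

**Step I: two mixing distributions.** Put

$$D=\lceil2\log p\rceil,\qquad U=\sqrt D/4,\qquad s=\frac{U\log L}{6D}\asymp\frac{\log L}{\sqrt{\log p}} .$$

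Note that $s\le U/2$. Choose $v_0,\dots,v_D>0$ whose squares are the extremal points of the Chebyshev polynomial $T_D$, transplanted to $[s^2,U^2]$. Let $\ell_i$ be the Lagrange weights for evaluation at zero from these squares. The $\ell_i$ alternate in sign, so

$$\sum_i|\ell_i|=T_D\Big(\frac{U^2+s^2}{U^2-s^2}\Big)\le\Big(\frac{U+s}{U-s}\Big)^D\le e^{3Ds/U}=\sqrt L .$$

Let $P_0$ be uniform on the points $\pm v_i$, and let

$$P_1=P_0+\frac2L\Big\{\delta_0-\frac12\sum_i\ell_i(\delta_{v_i}+\delta_{-v_i})\Big\}.$$

The two measures have the same moments of orders $0,\dots,2D+1$. Since $L\ge(\log p)^3$, we have $1/(2D+2)-L^{-1/2}\ge2/L$ for large $p$. Both are therefore probability measures whose atoms have mass at least $2/L$. The measure $P_1$ has an atom at zero, and $P_0$ has none in $(-s,s)$.

**Step II: two priors on the model.** Choose $\beta_0>0$ with $\beta_0^2/(1+\beta_0^2)=\bar\rho/2$, and let $\beta(x)=\beta_0+x/\sqrt n$. Under hypothesis $h\in\{0,1\}$, draw $x_1,\dots,x_p$ independently from $P_h$ and set

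$$Y_j=\beta(x_j)f+g_j,\qquad f\sim\mathcal N(0,I_n).$$

Given the $x_j$, this is a blockwise correlation model. Its blocks are the level sets of $j\mapsto x_j$, and $\Delta$ has rank one. Condition (C1) holds because $U=o(\sqrt n)$. Condition (C2) holds with probability at least $1-Le^{-p/(4L)}\to1$.

Put $z=\|f\|/\sqrt n$. With probability tending to one, $1/2\le z\le2$, and we condition on such an $f$. The component of $Y_j-\beta_0f$ along $f$ is $zx_j$ plus standard normal noise. The other components have the same law under both hypotheses.

Let $\nu$ be the difference of the two laws of $zx_j$, and let $\nu_i$ be its $i$th moment. Then $\nu_i=0$ for $i\le2D$, and $\nu_i^2\le4(D/4)^i$ for all $i$. Hence

$$\|\nu*\varphi_1\|_1^2\le\int\frac{(\nu*\varphi_1)^2}{\varphi_1}=\sum_i\frac{\nu_i^2}{i!}\le4\sum_{i>2D}(e/8)^i\le4p^{-4}.$$

The columns are independent given $f$. The two joint laws of $(f,Y_1,\dots,Y_p)$ therefore have total variation distance $o(1)$.

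**Step III: reduction to testing.** A block at position $x$ has

$$\Gamma_{kk}=\psi_z(x):=\frac{z^2\beta(x)^2}{1+z^2\beta(x)^2},\qquad\rho_{kk}=\psi_1(x).$$

On $[-U,U]$ we have $\psi_z'\ge c_1/\sqrt n$. Accept hypothesis 1 if some diagonal entry of $\check\Delta$ is within $c_1s/(2\sqrt n)$ of $\psi_z(0)$. Apart from the negligible event that the atom at zero is never drawn under hypothesis 1, this test is correct whenever $\mathrm{dist}(\check\Delta,\Gamma)<c_1s/(2\sqrt n)$.

By Step II, its average error probability is at least $1/2-o(1)$. Since $s/\sqrt n\asymp\varepsilon$, Lemma 2 gives the lower bound for $\mathrm{dist}(\check\Delta,\tilde\Delta)$. Using $\psi_1$ in place of $\psi_z$ gives the bound for $\mathrm{dist}(\check\Delta,\Delta)$.

Finally, $\max_{k,l}|\Gamma_{kl}-\rho_{kl}|\le C|z-1|=O_p(n^{-1/2})$ in this family. By Lemma 2, the oracle is uniformly root-$n$ consistent on it. This proves Theorem 2. ∎

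For $L\le p^{1/4}$ the bound is not caused by unequal block sizes. The proof is unchanged if every level set is cut into blocks with sizes between $\lceil p/L\rceil$ and $2\lceil p/L\rceil$, and then $K\asymp L$.

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. Conversely, suppose that $\log L/\sqrt{\log p}$ is bounded away from zero along a subsequence. Then $L\ge(\log p)^3$ eventually along it, and Theorem 2 applies. ∎

## D PROOF OF COROLLARY 2

Along a sequence as in (i), the central limit theorem gives $\sqrt n(E_{kl})\xrightarrow{d}W$, with covariance evaluated at $\Delta_0$. By (5), $\sqrt n(\Gamma-\Delta)\xrightarrow{d}G(\Delta_0)$. Since $\sqrt n\,\varepsilon\to0$, Theorem 1 proves (i).

By compactness it suffices to prove (ii) along such sequences. The variable $\max_{k,l}|G_{kl}(\Delta)|$ either vanishes or has a strictly increasing distribution function on $[0,\infty)$. Hence $c_\alpha$ is continuous. It is uniformly continuous on positive semi-definite matrices of order at most $L^2$ with diagonal entries at most one. It is also unchanged when a row and its column are duplicated.

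Indexing both $\hat\Delta$ and $\Delta$ by the pairs of the correspondence therefore shows that $c_\alpha(\hat\Delta)\to c_\alpha(\Delta_0)$ in probability. The claim follows from

$$\sqrt n\,\mathrm{dist}(\hat\Delta,\Delta)\le\sqrt n\max_{k,l}|\Gamma_{kl}-\rho_{kl}|+o_p(1).\qquad∎$$

## E PROOF OF THEOREM 3

**Step I: the rows of $\Gamma$ are separated.** Each coordinate of $f_k-f_l$ has variance $\rho_{kk}+\rho_{ll}-2\rho_{kl}\le2\delta_{kl}$. Apply (4) with $\tau=\sqrt\varepsilon\to0$. Since $n\varepsilon/\log L=\sqrt{n/\log p}\to\infty$, a union bound shows that, with probability tending to one,

$$|E_{kh}|\le\tau,\qquad|E_{kh}-E_{lh}|\le\tau\sqrt{2\delta_{kl}}\qquad\text{for all }k,l,h.$$

In particular, $|E_{kk}-E_{ll}|\le2\tau\sqrt{2\delta_{kl}}$. Choose $h$ attaining $\delta_{kl}$. By (5),

$$|\Gamma_{kh}-\Gamma_{lh}|\ge\frac{\delta_{kl}}{1+\tau}-C\tau\sqrt{\delta_{kl}}\ge\frac{\delta_{kl}}2,$$

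because $\delta_{kl}\ge C_2\tau^2$ and $C_2$ is large.

**Step II: the components are the blocks.** Take the correspondence of Theorem 1. If $q$ and $q'$ are paired with the same block, their rows in $\hat\Delta$ differ by at most $2C_1\varepsilon$, so they are linked.

If they are paired with different blocks, their rows differ in some entry by at least $(C_2/2-2C_1)\varepsilon$. For $C_2>8C_1$ they are then distinct and not linked.

Thus every $q$ is paired with exactly one block, and the connected components correspond bijectively to the blocks. The bound on $\hat\Delta^*$ follows from the distortion bound in Theorem 1. ∎
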